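\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,url,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{A converse to the \v{S}id\'ak--Khatri inequality and\\ small ball estimates for arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an origin-symmetric convex body has Gaussian measure at least $e^{-f}$, where $f\ge2$. We prove that for $0<\varepsilon<1$ its dilate by $C/\sqrt\varepsilon$ contains an intersection of symmetric slabs, the product of whose measures is at least $\exp(-Cf^{1+\varepsilon}\log f)$. A logarithmic loss in the exponent is unavoidable, and for large $f$ we find the exact order of the loss for dilations between $\log f$ and $f$. The proof rests on a sharp, dimension-free estimate for sections. The same estimate shows that every norm on $\RR^d$ has a position in which $\Pr(\|G\|\le t\,\EE\|G\|)\le\exp(-cd^{1-Ct^2})$ for $0<t\le1/2$, which is the behaviour of the maximum norm.
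\end{abstract}

\section{Introduction}

The inequality of \v{S}id\'ak \cite{sidak} and Khatri \cite{khatri} states that zero-mean jointly Gaussian random variables satisfy
\begin{equation}\label{eq:sidak}
\Pr(|X_i|\le1\ \ \forall i)\ \ge\ \prod_i\Pr(|X_i|\le1).
\end{equation}
Assouline, Chor and Sadovsky \cite{ACS} refined it by showing that the ratio of the two sides is monotone in each threshold. In this note we ask how much room there is for any refinement of \eqref{eq:sidak}.

For a given list of variables the right-hand side can be arbitrarily poor, as one sees by repeating a variable. In applications, however, one first replaces the $X_i$ by better chosen variables which dominate them, and only then applies \eqref{eq:sidak}. Our first theorem says that a good choice always exists. Throughout, $c,C,C',\dots$ are positive universal constants, whose values may change from line to line.

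\begin{thm}[Converse \v{S}id\'ak--Khatri inequality]\label{thm:prob}
Let $X_1,\dots,X_n$ be zero-mean jointly Gaussian random variables, and let $f\ge2$ satisfy
\[
\Pr(|X_i|\le1\ \ \forall i\in[n])\ge e^{-f}.
\]
For every $\lambda\ge C$ there are linear combinations $Y_1,Y_2,\dots$ of the $X_i$ such that, almost surely, $\max_i|X_i|\le\lambda\sup_j|Y_j|$, and
\[
\prod_j\Pr(|Y_j|\le1)\ \ge\ \exp\big(-Cf^{1+C/\lambda^2}\log f\big).
\]
\end{thm}

Neither $n$ nor the covariance matrix enters the estimate. Thus any lower bound $e^{-f}$ for a symmetric rectangle, however it was obtained, can be recovered from \eqref{eq:sidak} alone, at the price of a factor $C/\sqrt\varepsilon$ in the thresholds and a factor $Cf^{\varepsilon}\log f$ in the exponent. For bounded $f$ this follows from Talagrand's majorizing measure theorem. Our concern is the small ball regime $f\to\infty$.

We work in the geometric setting. For an origin-symmetric convex body $K\subseteq\RR^d$, put
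\[
\varphi(K)=-\log\gamma_d(K),\qquad
\sigma(K)=\inf\Big\{-\sum_j\log\gamma_d(S_j):\ \bigcap_jS_j\subseteq K\Big\},
\]
where $\gamma_d$ is the standard Gaussian measure and the infimum runs over finite or countable families of symmetric slabs. The \v{S}id\'ak--Khatri inequality reads $\varphi(K)\le\sigma(K)$, and Theorem~\ref{thm:prob} takes the following form.

\begin{thm}\label{thm:geom}
Let $K\subseteq\RR^d$ be an origin-symmetric convex body with $\varphi(K)\le f$, where $f\ge2$. Then for all $\lambda\ge C$,
\[
\sigma(\lambda K)\le Cf^{1+C/\lambda^2}\log f .
\]
\end{thm}

One might hope for $\sigma(CK)\le Cf$. This is false, and for larger dilations the loss can be determined.

\begin{thm}\label{thm:loss}
Let $f\ge C$ and $1\le\lambda\le f$. There is an origin-symmetric convex body $K$ with $\varphi(K)\le f$ and
\[
\sigma(\lambda K)\ge c\,\frac{f\log f}{\log(2\lambda)} .
\]
If in addition $\lambda\ge\log f$, then every origin-symmetric convex body $K$ with $\varphi(K)\le f$, in any dimension, satisfies $\sigma(\lambda K)\le Cf\log f/\log(2\lambda)$.
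\end{thm}

For a fixed dilation a gap remains between $f\log f$ and $f^{1+\varepsilon}\log f$. We have not been able to close it, and we expect the lower bound to be the truth.

\begin{conj}\label{conj}
If $\varphi(K)\le f$ and $f\ge2$, then $\sigma(CK)\le Cf\log f$.
\end{conj}

Theorem~\ref{thm:geom} gives this conclusion with the dilation $C\sqrt{\log f}$ in place of $C$.

The converse inequality comes from the following structural result, which is sharp. Here $\|\cdot\|_K$ is the norm with unit ball $K$, and $G_E$ is a standard Gaussian vector in the subspace $E$.

\begin{thm}\label{thm:section}
Let $K\subseteq\RR^d$ be an origin-symmetric convex body with $\varphi(K)\le f$, where $f\ge2$. For every $k\ge2f$ there is a subspace $E$ of codimension at most $k$ such that
\begin{equation}\label{eq:section}
\EE\|G_E\|_K\le C\sqrt{\frac{\log k}{\log(k/f)}} .
\end{equation}
\end{thm}

In particular, once $2f^{1+\varepsilon}$ dimensions are removed, where $0<\varepsilon<1$, the dilate of $K$ by $C/\sqrt\varepsilon$ has Gaussian measure at least $1/2$. Cubes attain \eqref{eq:section}, up to the constant, for all $f\geq 2$ and all integers $k\ge 2f$ (Example~\ref{ex:cube}).

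We give two further consequences. Say that a norm on $\RR^d$ is in \emph{minimal position} if $\EE\|G\|\le\EE\|AG\|$ whenever $\det A=1$, where $G$ is a standard Gaussian vector. Every norm has a linear image in minimal position.

\begin{thm}\label{thm:smallball}
If $\|\cdot\|$ is a norm on $\RR^d$ in minimal position, then for $0<t\le1/2$,
\[
\Pr\big(\|G\|\le t\,\EE\|G\|\big)\le\exp\big(-c\,d^{\,1-Ct^2}\big).
\]
\end{thm}

The maximum norm is in minimal position, and for fixed $t$ its probability is $\exp(-d^{1-t^2+o(1)})$. So the exponent is optimal up to the value of $C$. Paouris, Tikhomirov and Valettas \cite{PTV} proved such a bound for unconditional norms. For general norms, in a suitable position, they obtained the exponent $1/4-Ct^2$.

Finally, let $X$ be a centered Gaussian vector in a separable Banach space. Its approximation number $\ell_k(X)$ is the infimum of $\EE\|\sum_{i>k}g_ix_i\|$ over all expansions $X=\sum_ig_ix_i$ with independent standard Gaussian coefficients $g_i$.

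\begin{cor}\label{cor:approx}
If $\Pr(\|X\|\le\varepsilon)\ge e^{-f}$ with $f\ge2$, then for all integers $k\ge2f$,
\[
\ell_k(X)\le C\varepsilon\sqrt{\frac{\log k}{\log(k/f)}} .
\]
In particular, if $-\log\Pr(\|X\|\le\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, for some $\alpha>0$, then $\ell_k(X)=O(k^{-1/\alpha}\sqrt{\log k})$.
\end{cor}

Li and Linde \cite{LiLinde} proved the last assertion with $\log k$ in place of $\sqrt{\log k}$. The square root cannot be improved: Brownian motion in the uniform norm has $\alpha=2$ and $\ell_k\asymp\sqrt{\log k/k}$ \cite{MW}.

\section{Background}

A convex body is a compact convex set with non-empty interior. A symmetric slab is a set $\{x:|\iprod xu|\le b\}$ with $b>0$. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto $E$, $\gamma_E$ for the law of $G_E$, and $[n]=\{1,\dots,n\}$. Inequalities between symmetric matrices refer to the positive semidefinite order.

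Most work on \eqref{eq:sidak} has aimed at strengthening it. Royen \cite{royen} proved the Gaussian correlation inequality, in which arbitrary symmetric convex sets take the place of slabs. Tehranchi \cite{Tehranchi} conjectured that
\[
\gamma_d(K+T)\gamma_d(K\cap T)\ge\gamma_d(K)\gamma_d(T)
\]
for origin-symmetric convex sets. This was verified in \cite{ACS} when $T$ is a slab and when both sets are unconditional, and was then proved in general by Milman, Nakamura and Tsuji \cite{MNT}. Courtade \cite{Courtade} has recently given a stochastic proof of an entropic form of Royen's inequality. None of these results is needed below.

Inequality \eqref{eq:sidak}, applied to the increments of a chaining, is also the standard source of lower bounds for small ball probabilities; see \cite{LiShao}. These probabilities were related to metric entropy by Kuelbs and Li \cite{KuelbsLi} and by Li and Linde \cite{LiLinde}, and a quantitative characterization is the subject of Mourtada's recent paper \cite{Mourtada}. The passage from small balls to approximation numbers in \cite{LiLinde} goes through $K$-convexity and loses a logarithm. Apart from Talagrand's theorem, we know of no earlier converse to \eqref{eq:sidak} with a dilation independent of $f$ and $d$.

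Comparing a log-concave vector with a Gaussian one by means of a martingale is an idea of Eldan and Lehec \cite{EL}. We use their lemma, which rests on a device of Maurey. Reverse forms of Harg\'e's convex order inequality \cite{Harge} have recently been applied in convex geometry; see \cite{RH} and the references there. The endpoint $k=2f$ of Theorem~\ref{thm:section}, with $\log d$ in place of $\log f$, belongs to that circle of ideas, and we claim no priority for it. What we need here is the dependence on $k/f$, through which the logarithm disappears when $k\ge f^{1+\varepsilon}$.

Besides the theorems of Pr\'ekopa and John and Sudakov's minoration, we use the following results.

\begin{enumerate}
\item[(A)] \emph{Anderson's inequality} \cite{Anderson}. For a symmetric convex set $K$ and a subspace $E$, one has $\gamma_E(K\cap E)\ge\gamma_d(K)$. Also, adding an independent centered Gaussian vector to a centered Gaussian vector does not increase the probability of a symmetric convex set.

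\item[(B)] \emph{Caffarelli's contraction theorem} \cite{Caffarelli} \emph{and Talagrand's transportation inequality} \cite{TalT2}. Let $T$ be the Brenier map from $\gamma_d$ to $\gamma_d$ conditioned on a convex body $K$. Then $T$ is Lipschitz, its Jacobian is symmetric with $0\le DT\le I$ almost everywhere, and $\EE|G-T(G)|^2\le2\varphi(K)$.

\item[(C)] \emph{The Lieb--Tropp inequality} \cite[Lemma 3.5.1]{Tropp}. If $Q_1,\dots,Q_m$ are independent copies of a bounded random symmetric matrix $Q$, then $\EE\tr e^{\theta\sum_jQ_j}\le\tr(\EE e^{\theta Q})^m$ for all real $\theta$.

\item[(D)] \emph{Talagrand's convex hull theorem} \cite{TalReg}, see also \cite[Section 2.11]{TalBook}. For every norm $\|\cdot\|$ on a Euclidean space $E$ there are $u_1,u_2,\dots\in E$ such that
\[
\|x\|\le\sup_j|\iprod x{u_j}|\quad\text{for all }x\in E,\qquad |u_j|\le\frac{C\,\EE\|G_E\|}{\sqrt{\log(j+1)}} .
\]
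\end{enumerate}

The probabilistic statement follows from the geometric one in the usual way.

\begin{proof}[Proof of Theorem~\ref{thm:prob}, given Theorem~\ref{thm:geom}]
Write $X_i=\iprod G{v_i}$, where the $v_i$ span $\RR^d$, and let $K=\{x:|\iprod x{v_i}|\le1\ \forall i\in[n]\}$. Then $\varphi(K)\le f$. Choose slabs $\{|\iprod x{w_j}|\le1\}$ whose intersection lies in $\lambda K$ and which attain $\sigma(\lambda K)$ up to an additive error $1$. By homogeneity, $\|x\|_K\le\lambda\sup_j|\iprod x{w_j}|$ for all $x$. Each $w_j$ is a linear combination of the $v_i$, so the variables $Y_j=\iprod G{w_j}$ are as required.
\end{proof}

\section{Proofs}

\subsection{Sections of large Gaussian measure}

The proof of Theorem~\ref{thm:section} has two steps. We first pass to a section on which the conditioned Gaussian measure has a large covariance.

\begin{lem}\label{lem:greedy}
Let $K\subseteq\RR^d$ be an origin-symmetric convex body with $\varphi(K)\le f$, and let $a>0$. There is a subspace $E$ of codimension at most $f/a$ such that $G_E$ conditioned on $K$ has covariance at least $(1-\delta)I_E$, where
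\begin{equation}\label{eq:delta}
\delta=\min\{2\sqrt a,\ 1-e^{-2a-1}\}.
\end{equation}
\end{lem}

The second and main step is that a large covariance forces a small Gaussian average.

\begin{lem}\label{lem:main}
Let $K\subseteq\RR^d$ be an origin-symmetric convex body with $\varphi(K)\le f$, where $f\ge2$. Suppose that $G$ conditioned on $K$ has covariance at least $(1-\delta)I$, where $0<\delta<1$. Then
\[
\EE\|G\|_K\le\frac C{1-\delta}\sqrt{1+\frac{\log f}{\log(1/\delta)}} .
\]
\end{lem}

We postpone both proofs and deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:section}]
Apply Lemma~\ref{lem:greedy} with $a=f/k\le1/2$. Then $\codim E\le k$ and $\delta\le1-e^{-2}$. If $a\le1/16$, we also have $\delta\le2\sqrt a\le a^{1/4}$. Hence $\log(1/\delta)\ge c\log(k/f)$ in all cases. By (A), $\gamma_E(K\cap E)\ge e^{-f}$. Lemma~\ref{lem:main}, applied inside $E$, gives
\[
\EE\|G_E\|_K\le C\sqrt{1+\frac{\log f}{\log(k/f)}}=C\sqrt{\frac{\log k}{\log(k/f)}} .\qedhere
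\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Start with $E=\RR^d$. As long as some hyperplane $H$ of $E$ satisfies $\gamma_H(K\cap H)>e^a\gamma_E(K\cap E)$, replace $E$ by $H$. The measure starts at $e^{-f}$ or above and never exceeds $1$, so there are at most $f/a$ steps.

Let $E$ be the final subspace. We may assume $E\neq\{0\}$. Take a unit vector $u\in E$ and put $H=E\cap u^\perp$. Conditionally on $G_E\in K$, the law $\nu$ of $\iprod{G_E}u$ has density
\[
h(s)=\frac{\gamma_H((K-su)\cap H)}{\gamma_E(K\cap E)}
\]
with respect to $\gamma_1$. This function is even, and log-concave by Pr\'ekopa's theorem. Hence $h\le h(0)\le e^a$, and the relative entropy of $\nu$ with respect to $\gamma_1$ is at most $a$.

Let $v$ be the variance of $\nu$. Gaussians maximize entropy among laws of given variance, so
\[
v-1-\log v\le2a.
\]
For $v\le1$, the left-hand side is at least $(1-v)^2/2$ and at least $-1-\log v$. Therefore $v\ge1-2\sqrt a$ and $v\ge e^{-2a-1}$. Both bounds are trivial if $v>1$.
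\end{proof}

For Lemma~\ref{lem:main} we write $G$ as a point of $K$ plus a martingale. The bracket of this martingale has small mean, but may be large in some random directions. We then average independent copies, so that no direction is bad for most of them. Two auxiliary estimates are needed. The first is due to Eldan and Lehec \cite{EL}.

\begin{lem}\label{lem:EL}
Let $(R_s)_{0\le s\le1}$ be a continuous martingale in $\RR^d$ with $R_0=0$, whose matrix bracket satisfies $[R]_1\le\tau I$ almost surely. Then $\EE\|R_1\|\le\sqrt\tau\,\EE\|G\|$ for every norm.
\end{lem}

\begin{proof}
Let $G$ be independent of the martingale, and put $Z=R_1+(\tau I-[R]_1)^{1/2}G$. For $\xi\in\RR^d$, the process $\exp(i\iprod\xi{R_s}+\frac12\iprod{[R]_s\xi}\xi)$ is a bounded martingale. It follows that $\EE e^{i\iprod\xi Z}=e^{-\tau|\xi|^2/2}$, so $Z$ has the law of $\sqrt\tau\,G$. The conditional expectation of $Z$ given the martingale is $R_1$, and Jensen's inequality completes the proof.
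\end{proof}

The second is a matrix Chernoff bound in which a trace replaces the dimension, in the manner of Minsker \cite{Minsker} and Tropp \cite[Chapter 7]{Tropp}.

\begin{lem}\label{lem:chernoff}
Let $Q_1,\dots,Q_m$ be independent copies of a random symmetric matrix $Q$ with $0\le Q\le I$, $\EE Q\le\delta I$ and $\tr\EE Q\le2f$, where $0<\delta<1$. Put $\tau=(1+\delta)/2$. Then, for a universal $c_0>0$,
\[
\Pr\Big(\Big\|\frac1m\sum_{j=1}^mQ_j\Big\|_{\rm op}\ge\tau\Big)\le4f\,\delta^{\,c_0m-1}.
\]
\end{lem}

\begin{proof}
Define $\theta$ by $e^\theta=1+1/\delta$. Since $0\le Q\le I$, convexity gives $\EE e^{\theta Q}\le I+\EE Q/\delta$. Let $q_i\in[0,\delta]$ be the eigenvalues of $\EE Q$. By (C), and by convexity of $q\mapsto(1+q/\delta)^m-1$ on $[0,\delta]$,
\[
\EE\tr\big(e^{\theta\sum_jQ_j}-I\big)\le\sum_i\big((1+q_i/\delta)^m-1\big)\le\frac{2f}\delta\,2^m .
\]
Set
\[
\eta(\delta)=\theta\tau-\log2=\tau\log\frac\tau\delta+(1-\tau)\log\frac{1-\tau}{1-\delta}.
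\]
This is the relative entropy between two distinct Bernoulli laws, so it is positive. In particular $e^{\theta\tau m}\ge2$.

The trace above is always non-negative. On the event in the statement it is at least $e^{\theta\tau m}-1\ge\frac12e^{\theta\tau m}$. By Markov's inequality, the event has probability at most $(4f/\delta)e^{-m\eta(\delta)}$.

Finally, the ratio $\eta(\delta)/\log(1/\delta)$ is continuous and positive on $(0,1)$. Its limits at $0$ and $1$ are $1/2$ and $(1-\log2)/2$. It is therefore bounded below by some $c_0>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $T$ be the map in (B), let $(B_s)$ be a standard Brownian motion in $\RR^d$, and put $X=T(B_1)$. Then $X$ has the law of $G$ conditioned on $K$, and $\EE X=0$ by symmetry. The Clark--Ocone formula gives
\[
B_1-X=\int_0^1S_s\,dB_s,\qquad S_s=\EE\big[I-DT(B_1)\,\big|\,B_s\big].
\]
The matrices $S_s$ are symmetric, with $0\le S_s\le I$. Let $Q=\int_0^1S_s^2\,ds$, so that $0\le Q\le I$. By It\^o's isometry and (B),
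\[
\tr\EE Q=\EE|B_1-X|^2\le2f.
\]
Moreover, $X=\int_0^1(I-S_s)\,dB_s$ and $S_s^2\le I-(I-S_s)^2$. Consequently,
\[
\EE Q\le I-\Cov(X)\le\delta I.
\]

Let $m$ be the smallest positive integer with $4f\delta^{c_0m-1}\le1/f$. Since $f\ge2$,
\begin{equation}\label{eq:m}
m\le C\Big(1+\frac{\log f}{\log(1/\delta)}\Big).
\end{equation}
Take $m$ independent copies $(B^j,X^j,S^j,Q_j)$ of the construction, and define
\[
R_s=\frac1{\sqrt m}\sum_{j=1}^m\int_0^sS^j_r\,dB^j_r .
\]
This is a martingale with $[R]_1=\frac1m\sum_jQ_j$ and $\EE|R_1|^2\le2f$. We have
\[
\frac1{\sqrt m}\sum_jB^j_1=\frac1{\sqrt m}\sum_jX^j+R_1 .
\]
The left-hand side is a standard Gaussian vector, and each $X^j$ lies in $K$. Hence
\begin{equation}\label{eq:split}
\EE\|G\|_K\le\sqrt m+\EE\|R_1\|_K.
\end{equation}

Put $\tau=(1+\delta)/2$. Let $\zeta$ be the first time at which $\|[R]_s\|_{\rm op}=\tau$, with $\zeta=1$ if there is no such time. Lemma~\ref{lem:EL}, applied to the stopped martingale, gives
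\[
\EE\|R_\zeta\|_K\le\sqrt\tau\,\EE\|G\|_K.
\]
By Lemma~\ref{lem:chernoff} and the choice of $m$, we have $\Pr(\zeta<1)\le1/f$. Also $\EE|R_1-R_\zeta|^2\le\EE|R_1|^2\le2f$. The Cauchy--Schwarz inequality thus yields
\[
\EE|R_1-R_\zeta|\le\sqrt{2f\,\Pr(\zeta<1)}\le\sqrt2 .
\]
For every unit vector $u$ we have $\sup_{x\in K}\iprod xu^2\ge\EE\iprod Xu^2\ge1-\delta$. So $K$ contains the centered ball of radius $\sqrt{1-\delta}$, that is, $\|x\|_K\le|x|/\sqrt{1-\delta}$. Inserting these estimates in \eqref{eq:split}, we obtain
\[
\EE\|G\|_K\le\sqrt m+\sqrt\tau\,\EE\|G\|_K+\sqrt{\frac2{1-\delta}} .
\]
Now $1-\sqrt\tau\ge(1-\delta)/4$, so the middle term can be absorbed on the left. It remains to use \eqref{eq:m} and the bound
\[
\frac1{1-\delta}\le2+\frac2{\log(1/\delta)}.
\]
This bound is trivial for $\delta\le1/2$. For $\delta\ge1/2$ it follows from $\log(1/\delta)\le2(1-\delta)$.
\end{proof}

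We close this subsection by checking that Theorem~\ref{thm:section} is sharp.

\begin{exm}\label{ex:cube}
Let $f\ge2$, let $k\ge2f$ be an integer, and put $d=2k$. Take $K=[-b,b]^d$, where $b^2=2\log(2d/f)\le6\log(k/f)$. A standard Gaussian variable exceeds $b$ in absolute value with probability at most $f/(2d)\le 1/8$, so $\varphi(K)\le f$.

Let $\codim E\le k$, and put $p_i=P_Ee_i$. Since $\sum_i|p_i|^2\ge d/2$ and $|p_i|\le1$, at least $d/3$ indices satisfy $|p_i|\ge1/2$. For such an index, $|p_i-p_j|<1/4$ implies $\iprod{p_i}{p_j}\ge1/8$. As $\sum_j\iprod{p_i}{p_j}^2=|p_i|^2\le1$, this happens for at most $64$ indices $j$. So at least $d/192$ of the $p_i$ form a $1/4$-separated set.

Sudakov's minoration now gives $\EE\|G_E\|_\infty\ge c\sqrt{\log d}$; for bounded $d$ a single coordinate suffices. Therefore
\[
\EE\|G_E\|_K\ge c\sqrt{\frac{\log k}{\log(k/f)}} .
\]
\end{exm}

\subsection{The converse \v{S}id\'ak--Khatri inequality}

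The following lemma turns a good section into a family of slabs.

\begin{lem}\label{lem:slabs}
Let $K\subseteq\RR^d$ be an origin-symmetric convex body, let $E$ be a subspace of codimension $n$, and put $w=\EE\|G_E\|_K$. Then, with the convention $0\log0=0$,
\[
\sigma\big((1+Cw)K\big)\le\varphi(K)+n\log n+\log2 .
\]
\end{lem}

\begin{proof}
We treat $E$ and $F=E^\perp$ separately, omitting either one if it is trivial.

Let $u_j\in E$ be the vectors given by (D) for the norm $\|\cdot\|_K$, and let $C_1$ be the constant there. The slab $S_j=\{x\in\RR^d:|\iprod x{u_j}|\le2C_1w\}$ has half-width at least $2\sqrt{\log(j+1)}$. Hence
\[
\prod_{j\ge1}\gamma_d(S_j)\ge\prod_{j\ge1}\Big(1-\frac1{(j+1)^2}\Big)=\frac12 .
\]
On $\bigcap_jS_j$ we have $\|P_Ex\|_K\le2C_1w$.

By John's theorem, there is a centered ellipsoid $\mathcal E\subseteq F$ with $\mathcal E\subseteq K\cap F\subseteq\sqrt n\,\mathcal E$. Let $a_1,\dots,a_n$ be its semi-axes. Let $D$ be the box with the same axes and half-sides $a_i/\sqrt n$. Then $D\subseteq K\cap F\subseteq nD$. By a change of variables and (A),
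\[
\gamma_F(D)\ge n^{-n}\gamma_F(nD)\ge n^{-n}\gamma_d(K).
\]
The set $\{x:P_Fx\in D\}$ is an intersection of $n$ slabs with orthogonal normals, and the product of their measures is $\gamma_F(D)$. On this set, $\|P_Fx\|_K\le1$.

The intersection of the two families lies in $(1+2C_1w)K$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $A\ge1$ be a constant to be chosen, assume $\lambda^2\ge A$, and put $k=2f^{1+A/\lambda^2}$. Then
\[
\frac{\log k}{\log(k/f)}=1+\frac{\log f}{\log2+(A/\lambda^2)\log f}\le1+\frac{\lambda^2}A\le\frac{2\lambda^2}A .
\]
Apply Lemma~\ref{lem:slabs} to the subspace given by Theorem~\ref{thm:section}. The resulting dilation is at most $1+C'\lambda/\sqrt A$. This is at most $\lambda$ when $A$ is a sufficiently large universal constant. Since $k\le2f^2$, we conclude that
\[
\sigma(\lambda K)\le f+k\log k+\log2\le Cf^{1+A/\lambda^2}\log f.\qedhere
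\]
\end{proof}

The lower bound in Theorem~\ref{thm:loss} exploits a difference between $\varphi$ and $\sigma$. Shrinking a body in $\RR^n$ by a constant factor increases $\varphi$ by $O(n)$, whereas it can increase $\sigma$ by a multiple of $n\log n$.

\begin{exm}\label{ex:bases}
Let $n$ be large. Choose $n$ orthonormal bases of $\RR^n$ whose $n^2$ vectors $v_j$ satisfy $|\iprod{v_i}{v_j}|\le n^{-1/3}$ for $i\ne j$. Independent random bases have this property with high probability, by concentration on the sphere and a union bound. Put
\[
\rho=\tfrac12\sqrt{\log n},\qquad L=\{x\in\RR^n:|\iprod x{v_j}|\le\rho/4\ \ \forall j\in[n^2]\}.
\]
We claim that
\begin{equation}\label{eq:example}
\gamma_n(24L)\ge\frac12\qquad\text{and}\qquad\sigma(L)\ge\frac{n\log n}{32}.
\end{equation}
The first assertion follows from a union bound, since $6\rho=3\sqrt{\log n}$.

For the second, we begin with a counting estimate. Let $|u|\le1$ and $\alpha=n^{-1/8}/\rho$, and let $J=\{j:|\iprod u{v_j}|>\alpha\}$. For suitable signs,
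\[
\alpha^2|J|^2\le\Big|\sum_{j\in J}\pm v_j\Big|^2\le|J|+n^{-1/3}|J|^2 .
\]
For large $n$ we have $n^{-1/3}\le\alpha^2/2$, and therefore
\begin{equation}\label{eq:count}
|J|\le2/\alpha^2=\tfrac12n^{1/4}\log n .
\end{equation}

Now consider slabs $S_i=\{|\iprod x{u_i}|\le b_i\}$, with unit normals $u_i$, such that
\[
-\sum_i\log\gamma_n(S_i)\le\frac{n\log n}{32}.
\]
We show that their intersection is not contained in $L$.

A slab with $b_i<n^{-1/8}$ contributes at least $(\log n)/8$ to the sum, so there are at most $n/4$ such slabs. Let $H$ be the orthogonal complement of their normals, and put $x_j=\rho P_Hv_j$. The points $x_j$ lie in all of these slabs. They also lie in all slabs with $b_i\ge\rho$, because $|x_j|\le\rho$.

Each remaining slab contributes at least $1-\gamma_1([-\rho,\rho])\ge n^{-1/4}$ to the sum, so there are at most $n^{5/4}\log n$ of them. By \eqref{eq:count} with $u=P_Hu_i$, these slabs together exclude $x_j$ for at most $n^{3/2}\log^2n<n^2/2$ indices $j$.

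On the other hand, $\sum_j|P_{H^\perp}v_j|^2=n\dim H^\perp\le n^2/4$. Thus $|P_Hv_j|^2\ge1/2$ for at least $n^2/2$ indices. For one of them, $x_j$ lies in every $S_i$, while $\iprod{x_j}{v_j}\ge\rho/2$. This point is not in $L$, which proves \eqref{eq:example}.
\end{exm}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
For the lower bound, take $n=\lfloor f/\log(48\lambda)\rfloor$. Since $\lambda\le f$ and $f$ is large, we have $n\ge\sqrt f$ and $n\ge cf/\log(2\lambda)$. Let $K=L/\lambda$, with $L$ as in Example~\ref{ex:bases}. Then
\[
\gamma_n(K)\ge(24\lambda)^{-n}\gamma_n(24L)\ge(48\lambda)^{-n}\ge e^{-f},
\]
while $\sigma(\lambda K)=\sigma(L)\ge cf\log f/\log(2\lambda)$.

For the upper bound, let $\log f\le\lambda\le f$, and apply Lemma~\ref{lem:greedy} with $a=(\log\lambda)/12$. This gives a subspace $E$ of codimension $n\le12f/\log\lambda$. By \eqref{eq:delta},
\[
\log(1/\delta)\ge1-\delta\ge e^{-2a-1}.
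\]
Lemma~\ref{lem:main}, applied inside $E$, then yields
\[
\EE\|G_E\|_K\le Ce^{3a}\sqrt{\log f}\le C\lambda^{3/4}.
\]
Since $\lambda\ge\log f$ is large, the dilation in Lemma~\ref{lem:slabs} is at most $\lambda$. Hence
\[
\sigma(\lambda K)\le f+n\log n+\log2\le C\,\frac{f\log f}{\log(2\lambda)},
\]
where the last step uses $\lambda\le f$.
\end{proof}

\begin{rem}
For a cube, $\sigma=\varphi$, yet cubes are extremal in Theorem~\ref{thm:section}. So Conjecture~\ref{conj} cannot be reached by removing a single subspace, as in Lemma~\ref{lem:slabs}. A proof would have to find, in an arbitrary body, a substitute for the coordinate directions of the cube.
\end{rem}

\subsection{Small ball estimates}

Read in the opposite direction, Theorem~\ref{thm:section} is an upper bound for the Gaussian measure of any body whose norm has a large Gaussian average on every large subspace. The minimal position provides this property. Such a position exists because, for a fixed norm, $\EE\|AG\|$ is continuous in $A$ and tends to infinity with $\|A\|_{\rm op}$.

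\begin{proof}[Proof of Theorem~\ref{thm:smallball}]
Put $w=\EE\|G\|$, and let $E$ be a subspace of dimension $r$. For $s>0$, minimality applied to $(1+s)^{-r/d}(I+sP_E)$ gives
\[
(1+s)^{r/d}w\le\EE\|G+sP_EG\|\le w+s\,\EE\|G_E\| .
\]
Letting $s\to0$, we find that
\begin{equation}\label{eq:position}
\EE\|G_E\|\ge\frac rd\,w .
\end{equation}

Let $K=\{x:\|x\|\le tw\}$, $f=\max\{\varphi(K),2\}$ and $k=d/2$. Suppose first that $f\le d/4$. Theorem~\ref{thm:section} and \eqref{eq:position} give
\[
\frac1{2t}\le C\sqrt{\frac{\log k}{\log(k/f)}}.
\]
With $C'=4C^2$, this says that $f\ge k^{1-C't^2}$, and so $f\ge\frac12d^{1-C't^2}$. Together with the remaining case $f>d/4$, we obtain $f\ge\frac14d^{1-C't^2}$.

It remains to compare $f$ with $\varphi(K)$. Gaussian moments of a norm are equivalent, so $\EE\|G\|^2\le Cw^2$. The Paley--Zygmund inequality gives $\Pr(\|G\|>w/2)\ge c$. Since $t\le1/2$, it follows that $\varphi(K)\ge c$, and therefore $\varphi(K)\ge c'f$.
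\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Expand $X=\sum_ig_ix_i$ along an orthonormal basis of its Cameron--Martin space. The $x_i$ are linearly independent, and the series converges in $L^1$. Choose $d$ with $\EE\|\sum_{i>d}g_ix_i\|\le\varepsilon$, and put
\[
K=\Big\{y\in\RR^d:\ \Big\|\sum_{i\le d}y_ix_i\Big\|\le\varepsilon\Big\}.
\]
By (A), $\gamma_d(K)\ge\Pr(\|X\|\le\varepsilon)\ge e^{-f}$. Let $E$ be given by Theorem~\ref{thm:section}. Rotate the first $d$ coordinates so that $E^\perp$ is spanned by the first $\codim E\le k$ of them. This produces another expansion of $X$, which shows that
\[
\ell_k(X)\le\varepsilon\,\EE\|G_E\|_K+\varepsilon .
\]
The first assertion now follows from \eqref{eq:section}. For the second, take $f=k/2$ and let $\varepsilon$ be a sufficiently large multiple of $k^{-1/\alpha}$.
\end{proof}

\end{document}
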